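# The Price of Heavy Spectral Tails: Sharp Bayesian Regret for One-Dimensional Alpha-Stable Kernels as α → 0

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability parameter $\alpha$ of an $\alpha$-stable kernel controls how hard Bayesian optimization is, but information-gain bounds do not say by how much: for small $\alpha$ they give no decay until the budget is exponential in $1/\alpha$. We determine the optimal regret, including its leading constant, as $\alpha\to0$. The objective is drawn from the prior on $[0,1]$, and the lengthscale and modulation are fixed. When $\log(1/\alpha)\ll\log T\ll(\alpha^2\log(1/\alpha))^{-1/5}$, the optimal regret per round is asymptotic to an explicit integral of an Airy-type eigenvalue. It decays first as $\alpha^{-1/2}(\log T)^{-2}$ and then as $\alpha^{-3/2}(\log T)^{-5}$. The lower bound holds for every adaptive algorithm, even without noise, and a pruned multiscale search attains it with noise. Consequently, constant accuracy costs $\exp(\Theta(\alpha^{-1/4}))$ evaluations, and accuracy $\alpha^q$ costs $\exp(\alpha^{-2/5+o(1)})$ for every fixed $q\ge1/2$.

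## 1 Introduction

Bayesian optimization (BO) spends a limited number of evaluations on an objective modeled by a Gaussian process (GP). A rougher kernel describes more irregular objectives, and one pays for this in evaluations. Choosing or learning the roughness therefore raises the question of what it costs.

Huang and Hua (2026) introduce ALAS kernels, whose spectral tail is set by a learnable parameter $\alpha\in(0,2]$. In one dimension they derive the regret bound $\tilde O(T^{1/2+1/(2(1+\alpha))})$, and they interpret its deterioration as $\alpha\to0$ as growing sample complexity. For small $\alpha$, this bound improves on linear regret only by a factor of about $e^{-\alpha\log T/2}$, which suggests a cost exponential in $1/\alpha$. They give no lower bound.

**This work.** We find the true cost in this limit for objectives drawn from the prior. It is a stretched exponential in $1/\alpha$. A sample path has about $1/\alpha$ scales of comparable amplitude, and optimizing it resembles searching a branching random walk. With $T$ queries, a learner can follow exactly those trajectories through the scales that stay in a corridor of width about $\log T$. Its regret is the value lost by this confinement.

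Our contributions are the following.

**Optimal regret with its constant.** Theorem 4.3 gives asymptotically matching upper and lower bounds on simple and cumulative regret, in the range of budgets stated above.

**Three complexity regimes.** For fixed $q>-1/2$, expected error $\alpha^q$ costs $\exp(\alpha^{-\chi(q)+o(1)})$ queries, where
$$\chi(q)=\min\Big\{\frac{1+2q}{4},\ \frac{3+2q}{10},\ \frac25\Big\}.$$

**Additive kernels and unknown $\alpha$.** In the same range, the optimal regret for the additive kernel ALAS-Sep in fixed dimension is the sum of the one-dimensional values. A crude lower bound on $\alpha$ can replace knowledge of $\alpha$ at no first-order cost.

## 2 Related Work

**Regret in BO.** Bounds based on the maximum information gain $\gamma_T$ originate with Srinivas et al. (2010). Ma and Scarlett (2026) show that $\sqrt{T\gamma_T}$ is the minimax order over an RKHS ball for powered-exponential kernels with a fixed exponent below two. For objectives drawn from the prior, regret $\tilde O(\sqrt T)$ is known for fixed smooth kernels (Scarlett, 2018; Iwazaki, 2025; Zheng, 2026) and for Brownian motion (Wang et al., 2022). These results fix the kernel and let $T\to\infty$, so they do not determine the dependence on roughness.

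**Search in random trees.** Pemantle (2009) proves that finding a path within a factor $1-\varepsilon$ of the optimum in a subcritical Bernoulli tree costs at least $\exp(c\varepsilon^{-1/2})$ per level. Addario-Berry and Maillard (2020) locate the first-order hardness threshold of the continuous random energy model. Our lower bound starts from their common idea that a search cannot discover steep path segments. We carry it to the sharp second-order constant.

**Branching with selection.** The $(\log T)^{-2}$ correction is that of Brunet and Derrida (1997), proved for branching random walks by Bérard and Gouéré (2010). Airy corrections under decreasing variance are due to Mallein (2015) and Maillard and Zeitouni (2016), whose barrier and spectral methods we use. The closest work is Legrand and Maillard (2024). They compute the second-order performance of beam search on time-inhomogeneous branching Brownian motion and find a transition at the cube-root scale.

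We add a matching converse for all algorithms, and we work with noisy point evaluations of a stationary process, where no tree is observed. The variance profile of the $\alpha$-stable kernel is also flat at its coarsest scale, which produces the exponents $5$ and $2/5$.

## 3 Preliminaries

### 3.1 Gaussian Processes and Regret

Let $f\sim\mathcal{GP}(0,k)$ on $[0,1]$, where $k$ is the unit-variance ALAS component
$$k(\tau)=\kappa(\tau)\cos(2\pi\gamma\tau),\qquad \kappa(\tau)=\exp(-|\tau/\ell|^\alpha).$$
An algorithm chooses $x_1,x_2,\dots$ adaptively, possibly at random, and observes $f(x_i)$ with independent $\mathcal N(0,\sigma^2)$ noise. After $T$ queries it may recommend any point $\hat x$. The optimal regrets are
$$r_T^\star=\inf\mathbb E[\max f-f(\hat x)],\qquad R_T^\star=\inf\mathbb E\sum_{i\le T}[\max f-f(x_i)].$$
Throughout, $\ell>0$, $\gamma\in\mathbb R$ and $\sigma\ge0$ are fixed, and $\alpha\to0$. The kernel is known unless stated otherwise. We write $u\ll v$ for $u/v\to0$.

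### 3.2 Scale Representation

For $\alpha\le1$ the envelope is convex on $(0,\infty)$, so $\kappa(\tau)=\int_0^\infty(r-|\tau|)_+\kappa''(r)\,dr$. This is Pólya's representation, and we use it as in the cone construction of log-correlated fields (Bacry and Muzy, 2003).

Let $B_s(x)$, $s\ge0$, be a centered Gaussian field with independent increments in $s$ and
$$\operatorname{Cov}(B_s(x),B_s(x+\tau))=2\cos(2\pi\gamma\tau)\int_0^s(1-e^u|\tau|)_+\,du.$$
Each $B(x)$ is a Brownian motion with variance $2$ per unit time. Let $f_0$ be independent of $B$, with covariance $\cos(2\pi\gamma\tau)\int_1^\infty(r-|\tau|)_+\kappa''(r)\,dr$. Substituting $r=e^{-s}$ shows that we may take $f=f_\infty$, where
$$f_s=f_0+\int_0^sa\,dB,\qquad 2a(s)^2=\alpha z(1-\alpha+\alpha z)e^{-z},\qquad z=\ell^{-\alpha}e^{-\alpha s}.$$
The amplitude decays at rate
$$\lambda(s):=-\frac{a'(s)}{a(s)}=\frac\alpha2\Big(1-z+\frac{\alpha z}{1-\alpha+\alpha z}\Big).$$

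Let $\mathcal F_s$ be generated by $f_0$ and $(B_u)_{u\le s}$. Increments after time $s$ are independent of $\mathcal F_s$, and they are independent across sets at distance at least $e^{-s}$. A closed dyadic interval of length $e^{-s}$ has *depth* $s$, so dyadic depths are multiples of $\log2$.

### 3.3 Information Gain

At $T$ equally spaced points, the values of $f-f_{\log T}$ are independent with variance of order $T^{-\alpha}$. For $\sigma>0$ this gives $\gamma_T\ge cT$ whenever $\log T\le1/\alpha$. Thus $\sqrt{T\gamma_T}$ is linear in $T$ for every budget studied here.

## 4 Method

### 4.1 Locality of Queries

An event is *local to* an interval $I$ of depth $s$ if it depends only on $B_u(x)-B_s(x)$ for $x\in I$ and $u\ge s$.

**Lemma 4.1 (Rare local events are not found).** Give each interval $I$ of depth $s$ a local event of probability at most $\delta$. For any algorithm with $n$ queries, the probability that some query lies in an interval whose event occurs is at most $3n\delta$.

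In the lower bound, this lemma limits how steeply $s\mapsto B_s(x)$ can climb at a queried point. In the upper bound, it shows that local averages of $f$ approximate the unobserved fields $f_s$ wherever the algorithm looks.

### 4.2 Learning Complexity: Eigenvalues and Regret

Let $\nu(\mu)$ be the lowest Dirichlet eigenvalue of $-\partial_y^2+\mu y$ on $(0,1)$. On $(0,\infty)$ the bottom of the spectrum is $\zeta\mu^{2/3}$, where $-\zeta\approx-2.338$ is the first zero of the Airy function. Define $\Delta(\mu)=\nu(\mu)-\zeta\mu^{2/3}$ and
$$G(\alpha,w)=\frac1{\sqrt{2\alpha}\,w^2}\int_0^1\frac{e^{-z/2}}{\sqrt z}\,\Delta\Big(\frac{\alpha w^3(1-z)}2\Big)\,dz.$$

**Proposition 4.2 (Shape of the regret curve).** We have $G(\alpha,w)\asymp\min\{\alpha^{-1/2}w^{-2},\alpha^{-3/2}w^{-5}\}$, and
$$G(\alpha,w)\sim\begin{cases}c_1\alpha^{-1/2}w^{-2},&\alpha w^3\to0,\\ c_2\alpha^{-3/2}w^{-5},&\alpha w^3\to\infty,\end{cases}$$
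where $c_1=\pi^{5/2}\operatorname{erf}(1/\sqrt2)\approx11.94$ and $c_2=\sqrt{2/e}\int_0^\infty\Delta(\mu)\,d\mu$.

**Theorem 4.3 (Optimal regret).** Let $\alpha\to0$ with
$$\log(1/\alpha)\ll\log T\ll\big(\alpha^2\log(1/\alpha)\big)^{-1/5}.\tag{1}$$
Then
$$r_T^\star\sim G(\alpha,\log T),\qquad R_T^\star\sim T\,G(\alpha,\log T).$$

Slightly beyond this range, every polynomial accuracy becomes attainable.

**Theorem 4.4 (High accuracy).** For each fixed $p\ge2$ there is a constant $C$ such that, for small $\alpha$, an algorithm with $\exp(C\alpha^{-2/5}\log^2(1/\alpha))$ queries achieves $\max f-f(\hat x)\le\alpha^p$ with probability at least $1-C\alpha^p$.

**Corollary 4.5 (Sample complexity).** Let $n^\star(\varepsilon)=\min\{T:r_T^\star\le\varepsilon\}$. For fixed $\varepsilon>0$ and $q>-1/2$, as $\alpha\to0$,
$$\log n^\star(\varepsilon)\sim\sqrt{c_1/\varepsilon}\;\alpha^{-1/4},\qquad \log n^\star(\alpha^q)=\alpha^{-\chi(q)+o(1)}.$$

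### 4.3 Multi-dimensional Inputs and Unknown $\alpha$

**Corollary 4.6.**

1. Let $f(x)=\sum_{j\le d}\varsigma_jf^{(j)}(x_j)$ with independent components as in Section 3.1, where $d$ and the weights $\varsigma_j>0$ are fixed. If every $\alpha_j\to0$ and satisfies (1), then $R_T^\star\sim T\sum_j\varsigma_jG(\alpha_j,\log T)$.
2. The upper bounds of Theorem 4.3 remain attainable if, in place of $\alpha$, the learner knows only a number $\alpha_0\le\alpha$ with $\log(1/\alpha_0)\ll\log T$.

### 4.4 Corridor Search

For a width $w$, set
$$E_w(s)=w^{-2}\nu(\lambda(s)w^3),\qquad v_w=2\sqrt{1-E_w},\qquad m_w(s)=\int_s^\infty a\,v_w.$$
Here $m_w(s)$ is the gain still available after depth $s$ in a corridor of width $w$.

The algorithm uses two dyadic depths, $s_0\asymp\log(1/\alpha)$ and $S\asymp\alpha^{-1}\log(1/\alpha)$, which are fixed in the appendix. For an interval $I$, let $\hat f(I)$ be the mean of $\lceil\alpha^{-4}a(S)^{-2}\rceil$ observations at independent uniform points of $I$.

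> **Algorithm 1: Corridor search**
>
> **Input:** curve $m$, width $w$, margin $h$, cap $K$, stage length $D$.
>
> **Initialize:** the starting intervals are all intervals of depth $s=2s_0$.
>
> 1. Let $t$ be the last dyadic depth not exceeding $\min(s+D,S)$.
> 2. For each starting interval and each target $M\in a(S)\mathbb Z\cap[-\alpha^{-2},\alpha^{-2}]$, descend to depth $t$, examining the starting interval and the children of kept intervals. Keep $I$, of depth $u$, if
> $$\hat Y(I):=\frac{M-m(u)-\hat f(I)}{a(u)}\in[-h/2,\;w+h/2].$$
> Abandon the descent if more than $K$ intervals are kept at one depth.
> 3. Let $I$ be the survivor at depth $t$ with the largest $\hat f(I)$. If there is none, return $0$.
> 4. If $t+s_0>S$, return the midpoint of $I$. Otherwise go to step 1, starting from the subintervals of $I$ of depth $s=t+s_0$.

The algorithm always uses at most $\alpha^{-C}K$ queries.

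## 5 Conclusion

For objectives drawn from a one-dimensional $\alpha$-stable prior, the cost of heavy tails is a stretched exponential in $1/\alpha$, and in the range (1) a single eigenvalue problem gives the optimal regret. The results are asymptotic in $\alpha$ and make no numerical prediction for the values between $1.5$ and $2$ that Huang and Hua report on their benchmarks. The coupled ALAS kernel in dimension $d\ge2$ remains open, as does the sharp regret beyond (1).

## A Appendix: Theoretical Analysis and Proofs

### A.1 Conventions and Regularity

Fix $p\ge2$, and write $N=1/\alpha$, $\Lambda=\log N$ and $b=N^{2/5}$. Constants $c,C$ may depend on $p,\ell,\gamma,\sigma$, and $\alpha$ is always sufficiently small. An event is *likely* if its probability is at least $1-CN^{-p}$. Let $S$ be the dyadic depth nearest to $2(p+3)N\Lambda$.

The formulas of Section 3.2 give $a(s)\asymp\sqrt\alpha\,e^{-\alpha s/2}$ and $|\lambda(s)|\le\alpha$ for $s\ge0$. For $s\ge\Lambda$ they give
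$$\lambda(s)\asymp\alpha\min(1,\alpha s),\qquad 0\le\lambda'(s)\le\alpha^2,\qquad \int_\Lambda^{2S}(\lambda+\lambda'/\lambda)\le C\Lambda.\tag{2}$$

Finite widths lie in $[\Lambda,w_*]$, where $w_*=c_0b$ and the small constant $c_0$ is fixed in Lemma A.2. For $w=\infty$, set $E_\infty(s)=\zeta\lambda(s\vee b^2)^{2/3}$, and define $v_\infty$ and $m_\infty$ as before.

*Chaining* refers to two standard bounds for a centered Gaussian field $g$ with variance at most $V$ and canonical covering numbers $\mathcal N(u)$. They are Dudley's bound $\mathbb E\sup g\le C\int\sqrt{\log\mathcal N(u)}\,du$ and the Borell–TIS bound $\mathbb P(\sup g>\mathbb E\sup g+y)\le e^{-y^2/2V}$.

**Lemma A.1 (Regularity).** There is $\rho=C\Lambda$ such that the following *regular event* has probability at least $1-e^{-N}$.

1. $\|f\|_\infty\le N$, and $\|f-f_t\|_\infty\le Ne^{-\alpha t/2}$ for all dyadic $t\le2S$.
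2. $|B_s(x)-B_{s'}(x')|+|f_s(x)-f_{s'}(x')|\le a(2S)/10$ whenever $s,s'\le2S$, $|s-s'|\le e^{-\rho}$ and $|x-x'|\le e^{-s-\rho}$.

Moreover $\mathbb E\|f\|_\infty^2\le CN$.

*Proof.* The field $f-f_t$ has variance at most $Ce^{-\alpha t}$ and increment variance at most $C|x-x'|^\alpha$. Its expected supremum is therefore at most $Ce^{-\alpha t/2}\sqrt{N+t}$. The same holds for $f$ with $t=0$. Concentration gives part 1 and the moment bound.

In part 2, the increment variances are at most $C(|s-s'|+e^s|x-x'|)$. Apply chaining on each of $e^{O(S+\rho)}$ overlapping boxes of the stated size. A union bound suffices once $e^{-\rho/2}\le a(2S)/N$. ∎

The basic process in all proofs is the solution of
$$dY_u=(v+\lambda Y_u)\,du-dB_u(x),\qquad Y_s=y,\tag{3}$$
for a deterministic speed $v(u)\in[0,2]$. Equivalently,
$$a(u)Y_u=a(s)y+\int_s^ua\,v-(f_u-f_s)(x).\tag{4}$$
When $v=v_w$, this reads $a(u)Y_u=M-m_w(u)-f_u(x)$ for a constant target $M$.

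**Rounding.** Given $(\tau,x,y)$ with $\tau\le2S$, round $\tau$ down to $t\in s+e^{-\rho}\mathbb Z$, round $x$ to $e^{-t-\rho}\mathbb Z$, and round $y$ to $a(2S)\mathbb Z$. On the regular event, (4) shows that the solution on $[s,t]$ changes by less than $1$. If $|Y_\tau|\le N$, the new value at $t$ is also within $1$ of $Y_\tau$. There are at most $N^C$ rounded times. For each of them, an interval of length $e^{-s}$ gives at most $N^Ce^{t-s}$ rounded points.

**Proof of Lemma 4.1.** Let $V_I$ be the event that some query is at distance less than $|I|$ from $I$. This event is determined by the noise, the algorithm's randomness, and $f$ outside that neighborhood. It is therefore independent of every event local to $I$. The required probability is at most $\delta\sum_I\mathbb P(V_I)\le3n\delta$. ∎

### A.2 The Regret Curve

**Proof of Proposition 4.2.** The function $\Delta$ is continuous, and $\Delta(0)=\pi^2$. It is positive by strict domain monotonicity. Using the Airy ground state, cut off near the right endpoint, as a test function gives $\Delta(\mu)\le Ce^{-c\sqrt\mu}$.

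Put $\xi=\alpha w^3/2$. If $\xi$ has a finite limit, apply dominated convergence to the integral defining $G$. If $\xi\to\infty$, the part $z\le1/2$ is $O(e^{-c\sqrt\xi})$. On the rest, substitute $\mu=\xi(1-z)$ and apply dominated convergence. Together with $\int_0^1z^{-1/2}e^{-z/2}dz=\sqrt{2\pi}\operatorname{erf}(1/\sqrt2)$, this proves the claims. ∎

The same argument shows that $G(\alpha,w')\sim G(\alpha,w)$ whenever $w'\sim w$. Uniformly for $s\ge\Lambda$, we have $\lambda\sim\alpha(1-z)/2$ and $a\,ds\sim(2\alpha z)^{-1/2}e^{-z/2}|dz|$. So for $\Lambda\le s_0=O(\Lambda)$ and $w\le w_*$, it also gives
$$w^{-2}\int_{s_0}^\infty a\,\Delta(\lambda w^3)\,ds\sim G(\alpha,w).\tag{5}$$
The region $\lambda w^3>\bar\mu$ contributes a fraction of (5) that tends to zero uniformly as $\bar\mu\to\infty$.

We record three consequences. The first assumes that $w$ lies in the range (1) for $\log T$:
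$$\Lambda\sqrt\alpha\ll G(\alpha,w),\qquad m_\infty(s_0)-m_w(s_0)\le(1+o(1))G(\alpha,w),\qquad m_\infty(t)-m_{w_*}(t)\le Ca(t).\tag{6}$$
The last two use $v_\infty-v_w\le(1+o(1))w^{-2}\Delta(\lambda w^3)$. The third holds for $t\ge\Lambda$, because $\lambda(u)w_*^3\ge c\min(u/b^2,N^{1/5})$ and $\int_t^\infty a\le CNa(t)$.

### A.3 Estimates for One Trajectory

**Lemma A.2.** Let $\Lambda\le s\le t\le2S$, and let $Y$ solve (3) with $v=v_w$. Constraints on $Y$ without a subscript apply throughout $[s,t]$.

**(a)** For finite $w$ and $0\le h\le w$,
$$e^{t-s}\,\mathbb E[e^{-Y_t};\,-h<Y<w+h]\le N^C\exp\Big(-y+Ch\int_s^t(w^{-3}+\lambda)\Big).$$

**(b)** For finite $w$ and $y=2$,
$$e^{t-s}\,\mathbb E[e^{-Y_t};\,0<Y<w]\ge N^{-C}.$$

**(c)** Let $w=\infty$, $1\le h\le N^{1/4}$ and $0\le W\le\sqrt N$. For fixed $A\ge0$ put $\vartheta=A\lambda(s\vee b^2)^{1/3}$. Then
$$e^{t-s}\,\mathbb P(Y>-h,\;Y_t\le W)\le C_AN^{Ch}\exp\big((1+\vartheta)W-(v(s)/2+\vartheta)y\big).$$

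*Proof.* Write $E=E_w$ and $\Gamma(u,y)=v(u)y/2+\lambda(u)y^2/4$. By Girsanov's theorem and Itô's formula, $e^{t-s}$ times the density of $Y$ with respect to Brownian motion of variance $2$ equals
$$\exp\Big(\Gamma(t,Y_t)-\Gamma(s,y)-\int_s^t\Big[\tilde\lambda Y-E+\frac\lambda2+\frac{\lambda^2+\lambda'}4Y^2\Big]\Big),\qquad\tilde\lambda=\frac{v\lambda+v'}2.\tag{7}$$

Suppose first that $w$ is finite, and put $r=\min(w,\lambda^{-1/3})$. Let $\psi$ be the positive normalized ground state of $\mathcal H=-\partial_y^2+\lambda y$ on $(0,w)$, and let $g$ be its spectral gap. Then
$$E\le Cr^{-2},\qquad g\ge cr^{-2},\qquad\|y\psi\|_2\le Cr,\qquad\psi\ge cr^{-1/2}\text{ on }[r/3,2r/3].\tag{8}$$
To see this, rescale to $r=1$, which leaves the families $\{w=1,\lambda\le1\}$ and $\{\lambda=1,w\ge1\}$. The first two eigenpairs vary continuously and converge to Airy eigenpairs as $w\to\infty$. For the third bound, multiplying the eigenvalue equation by $y\psi$ and integrating gives $\lambda\|y\psi\|_2\le E$.

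The function $E$ is increasing, $Ew\le C$ and $\lambda w^2\le1$. By (2), on paths with $|Y|\le2w$ the expression (7) therefore equals
$$\exp\Big(Y_t-y-\int_s^t(\lambda Y-E)+O(\Lambda)\Big).\tag{9}$$

*(a)* On $(-h,w+h)$, the lowest eigenvalue of $-\partial_y^2+\lambda y$ is at least
$$(1+2h/w)^{-2}E-\lambda h\ge E-Ch(w^{-3}+\lambda).$$
After one unit of time, the Feynman–Kac density has bounded $L^2$ norm. The energy inequality then bounds its growth rate by $Ch(w^{-3}+\lambda)$, and Cauchy–Schwarz bounds its integral. If $t-s<1$, bound (9) directly.

*(b)* Let $U$ be the Feynman–Kac density, so that $\dot U=-(\mathcal H-E)U$. Put $r_0=r(s)$, and first confine the path to $(0,r_0)$ for time $r_0^2$. During this time $\lambda\le2r_0^{-3}$, because $\lambda'w^5\le c_0^5$. The Dirichlet heat kernel gives $U\ge cr_0^{-2}\sin(\pi y/r_0)$ on $(0,r_0)$ at time $s+r_0^2$. The same confinement settles the case $t-s\le r_0^2$.

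Restart from this lower bound, and write $U=k\psi+U^\perp$ and $\varrho=\|U^\perp\|_2/k$. By (8), initially $k\ge N^{-1}$ and $\varrho\le\varrho_0$, where $\varrho_0$ is an absolute constant. Differentiation gives
$$\dot k\ge-\|\dot\psi\|_2\,\varrho k,\qquad\dot\varrho\le-g\varrho+\|\dot\psi\|_2(1+\varrho^2).$$
Differentiating the eigenvalue equation gives $\|\dot\psi\|_2\le\lambda'\|y\psi\|_2/g\le C\lambda'r^3$. Hence $\|\dot\psi\|_2/g\le Cc_0^5$, and for small $c_0$ the bound $\varrho\le\varrho_0$ persists.

Also $\int\|\dot\psi\|_2\le C\int\lambda'/\lambda\le C\Lambda$, so $k\ge N^{-C}$ at time $t$. Since $\|\psi\|_\infty^2\le2\|\psi'\|_2\le2\sqrt E\le1$, we have $\int U\ge k$. Now apply (9).

*(c)* Discard the last two terms of the integrand in (7), which are nonnegative. The boundary terms are at most $W+1-v(s)y/2$.

Before time $b^2$, we have $0\le\tilde\lambda\le\lambda$ and $E\le Cb^{-2}$. Afterwards,
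$$0\le1-\tilde\lambda/\lambda\le C(\lambda^{2/3}+\lambda^{-4/3}\lambda')=o(1).$$
Thus $\epsilon:=\lambda h+E-\zeta\tilde\lambda^{2/3}$ is nonnegative and $\int_s^t\epsilon\le Ch\Lambda$. The operator $-\partial_y^2+\tilde\lambda y-E+\epsilon$ is nonnegative on $(-h,\infty)$.

Let $U$ solve the backward equation for this operator with terminal value $\mathbf 1_{(-h,W]}$. Then $\|U\|_2\le N$. For $A>0$, the function $V=e^{\vartheta y}U$ satisfies
$$-\tfrac12\partial_u\|V\|_2^2=-\|V'\|_2^2+\int(\vartheta^2+E-\epsilon-\tilde\lambda y)V^2.$$
Put $r=\lambda(s\vee b^2)^{-1/3}$. For $u\ge s\vee b^2$ the right side is at most
$$\tilde\lambda r\int(C_A-y/r)V^2\le\tilde\lambda r\big(C_A'\|U\|_2^2-\|V\|_2^2\big).$$
For $u<b^2$ it is at most $\vartheta^2\|V\|_2^2$, and in that case $\vartheta^2b^2\le C_A$. Hence $\|V\|_2\le C_ANe^{\vartheta W}$ throughout, and this also holds for $A=0$.

Comparison with the heat kernel for one unit of time gives $U(s,y)\le C_ANe^{\vartheta(W-y)}$. For $t-s<1$ this bound is immediate. Restoring the factor $e^{\int\epsilon}$ proves (c). ∎

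### A.4 The Maximum and Good Trajectories

**Lemma A.3 (Tail of the remaining gain).** Let $\Lambda\le s\le S$, $|I|\le e^{-s}$ and $y\in\mathbb R$. There is an event $\mathcal T(I,y)$, independent of $\mathcal F_s$, with the following properties. It occurs whenever the regular event holds and $\max_I(f-f_s)\ge m_\infty(s)+ya(s)$. For each fixed $A\ge0$,
$$\mathbb P(\mathcal T(I,y))\le C_AN^C\exp\big(-(1+A\lambda(s\vee b^2)^{1/3})y\big).$$

*Proof.* We may assume $y>1$. At a point with this gain, start (3) from $y-1$ with speed $v_\infty$. By (4) and Lemma A.1, $Y_{2S}<0$. Rounding at the first zero gives a rounded pair $(t,x)$ with $Y>-1$ and $Y_t\le1$.

Let $\mathcal T(I,y)$ be the existence of such a pair. Sum Lemma A.2(c) over pairs, with $h=W=1$ and with $A+1$ in place of $A$. The extra unit absorbs $1-v_\infty(s)/2\le\lambda(s\vee b^2)^{1/3}$. ∎

For finite $w$, set $h=w^{3/5}$ and $D=w^{16/5}$, and use speed $v_w$. Let $J$ have depth $s\in[\Lambda,2S]$.

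- A point $x\in J$ is *good* if the solution with $Y_s=2$ stays in $(0,w)$ until time $2S$.
- The *load* of $J$ is the number of triples $(t,x,y)$ whose solution stays in $(-h,w+h)$ on $[s,t]$. Here $t\le\min(s+D,S)$ is dyadic, $x\in J\cap e^{-t}\mathbb Z$ and $y\in a(2S)\mathbb Z$.
- $J$ is *fertile* if it contains a good point and has load at most $K$. This is a local event.

**Lemma A.4.** For a suitable $K=N^C\exp(w+w^{9/10})$, the interval $J$ is fertile with probability at least $N^{-C}$.

*Proof.* Let $X$ be the sum of $e^{-Y_{2S}(x)}$ over good points $x\in J\cap e^{-2S}\mathbb Z$. Lemma A.2(b) gives $\mathbb EX\ge N^{-C}$.

Suppose $|x-x'|=je^{-2S}=e^{-t}$. Given $\mathcal F_t$ and the whole trajectory at $x$, Lemma A.2(a) bounds the expected summand at $x'$ by $N^Ce^{t-2S}=N^C/j$. Summing over $j$ gives $\mathbb EX^2\le N^C\mathbb EX$, so $\mathbb P(X>0)\ge N^{-C}$.

Over the times counted in the load, $\int(w^{-3}+\lambda)\le w^{1/5}+\min(D/N,C\Lambda)\le Cw^{1/5}$. Lemma A.2(a) bounds the expected load by $N^C\exp(w+Cw^{4/5})$. Markov's inequality finishes the proof. ∎

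Separated intervals are fertile independently. We can therefore fix a dyadic $s_0\asymp\Lambda$, with $s_0\ge8\Lambda$, for which the following holds.

**(F)** For dyadic $s\in[t+s_0,2S]$, any given interval of length $e^{-t-\rho}$ contains a fertile interval of depth $s$, except with probability $e^{-N}$.

Chaining also gives, for $|I|\le e^{-t}$ and $y\ge\Lambda$,
$$\mathbb P\Big(\sup_{x\in I,\ t\le u\le t+2s_0}|f_u(x)-f_t(x)|>Cy\,a(t)\Big)\le e^{-y}.\tag{10}$$
Indeed, this supremum has mean $O(s_0a(t))$, and the field has variance $O(s_0a(t)^2)$.

**Proposition A.5.** For a given finite $w$, the following are likely.

1. Some fertile interval of depth $2s_0$ has a good point $x$ with $f_{2s_0}(x)+m_w(2s_0)\ge\max f_{s_0}+m_w(s_0)-C\Lambda\sqrt\alpha$.
2. $\max f\ge\max f_t+m_\infty(t)-C\Lambda a(t)$ for all $t\in[s_0,S]$.
3. $\max(f-f_{s_0})\le m_\infty(s_0)+C\Lambda\sqrt\alpha$.

*Proof.* Condition on $\mathcal F_t$, and take an interval of length $e^{-t-\rho}$ containing a maximizer of $f_t$. Let $s$ be the first dyadic depth with $s\ge t+s_0$. By (F), (10) and regularity, some good point $x$ in a fertile interval of depth $s$ satisfies
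$$f_s(x)+m_w(s)\ge\max f_t+m_w(t)-C\Lambda a(t).$$
Increasing $C$ makes the failure probability any prescribed power of $1/N$. Taking $t=s_0$ gives part 1.

By (4) and Lemma A.1, a good point has $f(x)\ge f_s(x)+m_w(s)-a(S)$. Take $w=w_*$, use (6), and take a union bound over rounded $t$. Regularity extends the result to all $t$, which proves part 2.

Part 3 is Lemma A.3 summed over the $e^{s_0}$ intervals of depth $s_0$. ∎

### A.5 Lower Bound in Theorem 4.3

Count the recommendation as one more query.

**Step 1: queried trajectories have no steep climbs.** Chernoff's bound gives
$$\mathbb P\big(B_t(x)-B_s(x)-2(t-s)\ge y\big)\le e^{-(t-s)-y}.$$
For an interval of depth $u\le S$, consider the local event that such a climb occurs at one of its points, with $u\le s\le u+\log2$ and $s\le t\le S$. By rounding, its probability is at most $N^Ce^{-y}+e^{-N}$.

Set $w=\log T+C\Lambda$ with $C$ large. By Lemma 4.1, it is likely that every query $x$ satisfies
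$$B_t(x)-B_s(x)-2(t-s)\le w-1\qquad(0\le s\le t\le S).\tag{11}$$

**Step 2: trajectories without steep climbs pay the corridor eigenvalue.** Fix $\bar\mu\ge1$ and $\varepsilon\in(0,1)$. Constants in the rest of this subsection may depend on them. Let $S_1$ be the first time after $s_0$ with $\lambda w^3=\bar\mu$, or $S$ if that is earlier.

On $[s_0,S_1]$ put $\underline E=E_w-\varepsilon w^{-2}$. Let $Y$ solve (3) with speed $2-\underline E$ and $Y_{s_0}=y_0>0$. Define
$$Z_t=B_t-B_{s_0}-2(t-s_0),\qquad L_t=-\min_{[s_0,t]}Z,\qquad I_t=\int_{s_0}^t(\lambda Y-\underline E).$$
Let $\mathcal A_t$ be the event that $Y>-1$ and $Z+L\le w$ on $[s_0,t]$. We claim that, for $\beta=\omega/w$ with $\omega$ a large constant,
$$e^{t-s_0}\,\mathbb E[e^{-(1+\beta)Y_t};\mathcal A_t]\le Ce^{-y_0}\qquad(t\le S_1).\tag{12}$$

Under $d\mathbb Q=e^{Z_t+t-s_0}d\mathbb P$, the process $Z$ is a driftless Brownian motion. We have $Y_t=y_0+I_t-Z_t$, and $-Z_t\ge L_t-w$ on $\mathcal A_t$. So the left side of (12) is at most
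$$e^{\omega-y_0}\,\mathbb E_{\mathbb Q}\big[e^{-(1+\beta)I_t-\beta L_t};\mathcal A_t\big].$$

Put $\eta=\varepsilon/(4\nu(\bar\mu))$ and $H=2(\nu(\bar\mu)+1)/\varepsilon$. Cut time into blocks of length $Hw^2$, and let $\delta$ denote an increment from the start of a block. On $\mathcal A_t$ we have $\delta I\ge-C$, with $C$ independent of $\omega$. A final incomplete block thus contributes a bounded factor. It remains to show that the factor from each complete block has conditional expectation at most $1$.

Paths with $\delta L>\eta w$ contribute at most $Ce^{-\omega\eta}$, which is at most $1/2$ for large $\omega$.

On the other paths, $\tilde Y=Y_{\rm start}-\delta Z$ stays in an interval of length $(1+\eta)w$ that is known at the start of the block. We also have $\tilde Y\ge-C$. This is clear if $Y_{\rm start}\ge2w$. Otherwise Grönwall's inequality gives $|Y|\le5w$, so $|Y-\tilde Y|=|\delta I|\le C$.

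We may therefore take the interval's left endpoint $y_-$ to be at least $-C$, and then $Y\ge\tilde Y-y_--C$. Let $\mu=\lambda w^3$ at the start of the block. It changes by at most $Hw^5/N^2=o(1)$ within the block, so
$$-(1+\beta)\,\delta I\le H(\nu(\mu)-\varepsilon)-\mu w^{-3}\int(\tilde Y-y_-)+o(1).$$
Use the heat kernel bound for time $w^2$, and the $L^2$ eigenvalue bound for the rest of the block. These paths contribute at most
$$\exp\big(H(\nu(\mu)-\varepsilon)-(H-1)(1+\eta)^{-2}\nu(\mu)+o(1)\big)\le e^{-1+o(1)}\le\tfrac12.$$
This proves (12).

**Step 3: the value of a query.** Take $y_0=C\Lambda$ with $C$ large. Suppose $x$ satisfies (11) and its solution hits zero before $S_1$. Rounding produces a pair with $\mathcal A_t$ and $Y_t\le1$. By (12), such a pair exists with probability at most $N^Ce^{-y_0}$.

If the solution does not hit zero, we claim that it is likely that
$$f(x)\le f_{s_0}(x)+y_0a(s_0)+\int_{s_0}^{S_1}a(2-\underline E)+m_\infty(S_1)+N^{-p}.\tag{13}$$
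For $S_1=S$ this follows from (4) and Lemma A.1.

For $S_1<S$, failure of (13) requires $(f-f_{S_1})(x)\ge m_\infty(S_1)+a(S_1)Y_{S_1}$. Round $x$ and condition on $\mathcal F_{S_1}$. Since $\lambda(S_1)^{1/3}\ge1/w$, Lemma A.3 with $A=\omega$ bounds the conditional probability of the corresponding event $\mathcal T$ by $N^Ce^{-(1+\beta)Y_{S_1}}$. Summing with (12) gives a total failure probability of at most $N^Ce^{-y_0}$.

Subtract (13) from Proposition A.5(2) at $t=s_0$. Replacing $v_\infty$ by $2-\zeta\lambda^{2/3}$ changes the integral by $O(\sqrt\alpha)$. So it is likely that every query satisfies
$$\max f-f(x)\ge w^{-2}\int_{s_0}^{S_1}a\,[\Delta(\lambda w^3)-\varepsilon]-C\Lambda\sqrt\alpha.$$
Now use (5), (6), $w\sim\log T$ and $\min_{[0,\bar\mu]}\Delta>0$. Let $\alpha\to0$, then $\varepsilon\to0$, and then $\bar\mu\to\infty$. Since regret is nonnegative, both lower bounds follow. ∎

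### A.6 Upper Bound in Theorem 4.3

**Lemma A.6 (Estimation).** Suppose Algorithm 1 uses at most $n$ queries, where $\Lambda\le\log n\le\sqrt N$. It is likely that every examined interval $I$, of depth $t$, satisfies
$$|\hat f(I)-f_u(x)|\le C\sqrt{\log n}\;a(t)\qquad(x\in I,\ t\le u\le t+\log2).$$

*Proof.* For an interval $J$ of depth $s$, consider the following local quantities, each divided by $a(s)$:

- the supremum of $|f_u-f_s|$ over $J$ and $s\le u\le s+\log2$;
- the $\frac14$-Hölder seminorm of $f_{s+\log2}-f_s$, after rescaling $J$ to unit length;
- the absolute value of the average of $f-f_s$ over $J$.

Each has tail at most $Ce^{-cy^2}$. For the first two this follows by chaining. The average has variance at most $\int_s^\infty2a(u)^2e^{s-u}du\le Ca(s)^2$. By Lemma 4.1, it is likely that all three are at most $C\sqrt{\log n}$ on $I$ and all its ancestors.

Summing the Hölder bounds over ancestors gives a geometric series. It bounds the oscillation of $f_t-f_0$ on $I$ by $C\sqrt{\log n}\,a(t)$. It is likely that the oscillation of $f_0$ is at most $C\sqrt\Lambda e^{-t/4}\le a(t)$.

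Finally, given $f$ with $\|f\|_\infty\le N$, each $\hat f(I)$ is within $a(S)$ of the average of $f$ over $I$, except with probability $2e^{-cN^2}$. ∎

Let $w$ lie in the range (1) for $\log T$. Run Algorithm 1 with $m=m_w$ and with $h,D,K$ as in Section A.4. It uses at most $n=e^{(1+o(1))w}$ queries. Since $\sqrt{\log n}\ll h$, Lemma A.6 shows that $\hat Y(I)$ is within $h/4$ of the true $Y_u(x)$ for the same target, whenever either lies in $[-2w,2w]$.

**One stage.** Suppose a starting interval of depth $s$ is fertile, with good point $x$. Take the grid target nearest to $f_s(x)+m_w(s)+2a(s)$. By induction on depth, the intervals containing $x$ are kept.

The left endpoint of every kept interval, with its starting value rounded, contributes to the load. So this descent is not abandoned. The stage therefore selects an interval $I$ of depth $t$ with
$$\min_If_t+m_w(t)\ge f_s(x)+m_w(s)-2wa(t).\tag{14}$$

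**Joining stages.** For the first stage, use Proposition A.5(1). For later stages, apply Lemma 4.1 to (F) and (10). It is likely that each selected $I$ contains a fertile interval of depth $t+s_0$, and that $f_{t+s_0}\ge f_t-Cwa(t)$ on $I$.

Let $t_1,t_2,\dots$ be the final depths of the stages. Iterating (14) and using Proposition A.5(3) gives
$$\max f-f(\hat x)\le m_\infty(s_0)-m_w(s_0)+C\Lambda\sqrt\alpha+Cw\sum_ka(t_k).$$
If $w\ge N^{1/3}$, then $D>S$, so there is one stage and the last term is at most $N^{-p}$. Otherwise $t_k\ge kD$ for all but the last stage, and that term is at most $Cw\sqrt N/D+N^{-p}=o(G(\alpha,w))$. By (6), the right side is at most $(1+o(1))G(\alpha,w)$.

The exceptional event adds at most $CN^{(1-p)/2}=O(\sqrt\alpha)$ to the expectation, by Cauchy–Schwarz. Finally choose $w\sim\log T$ with $n\le T/N$, and query $\hat x$ in all remaining rounds. The search itself costs at most $Cn\sqrt N=O(T\sqrt\alpha)$ in expected regret. ∎

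### A.7 Proof of Theorem 4.4

Put $W=C_1b\Lambda^2$ with $C_1$ large. For a maximizer $x^\star$, define
$$Y_t^\star=\frac{f(x^\star)-f_t(x^\star)-m_\infty(t)}{a(t)}.$$
This satisfies (4) with speed $v_\infty$. By Proposition A.5, it is likely that $Y^\star\ge-C\Lambda$ on $[s_0,S]$ and that $Y_{s_0}^\star\le C\Lambda$.

Suppose $Y^\star$ reaches $W$ by time $S$. Rounding gives a triple $(t,x,y)$ whose solution satisfies $Y>-C\Lambda$ and $Y_t\le W+1$. In addition, $\mathcal T(I,W-1)$ occurs at time $t$ for an interval $I$ around $x$.

For each triple, these two events are independent. Apply Lemma A.2(c) with $A=0$ to the first and Lemma A.3 with $A=1$ to the second. The sum over triples is at most
$$N^{C\Lambda}e^W\cdot e^{-W-cW/b}\le N^{-p}.$$
So it is likely that $Y^\star\in[-C\Lambda,W]$ throughout $[s_0,S]$.

Run Algorithm 1 with $m=m_\infty$, width $W$, $h=N^{1/4}$, $K=e^{2W}$ and $D=S$. Then $\log n=O(W)$ and $\sqrt{\log n}\ll h$. By Lemma A.6, the descent whose target is nearest to $\max f$ keeps the intervals containing $x^\star$.

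By Lemma A.2(c), the expected total load for these parameters is at most $N^{Ch}e^{W+2h}\le N^{-p}K$. It is thus likely that this descent is not abandoned. The output then satisfies
$$\max f-f(\hat x)\le ha(S)+2\|f-f_S\|_\infty\le N^{-p}.\qquad∎$$

### A.8 Proofs of the Corollaries

**Corollary 4.5.** The quantity $r_T^\star$ is nonincreasing in $T$. For fixed $\varepsilon$, and for $-1/2<q<1/2$, invert Theorem 4.3 using Proposition 4.2.

For $q\ge1/2$, take $\log T\sim\alpha^{-2/5+\eta}$ with $\eta>0$ small. Then $r_T^\star\asymp\alpha^{1/2-5\eta}\gg\alpha^q$, which gives the lower bound. Theorem 4.4 with large $p$, together with $\mathbb E\|f\|_\infty^2\le CN$, gives the upper bound. ∎

**Corollary 4.6(1).** For the lower bound on coordinate $j$, reveal the other components to the learner and apply Theorem 4.3. Then sum over $j$.

For the upper bound, search one coordinate at a time with the others held at zero. They add an independent Gaussian constant, which can be included in $f_0$ without changing any estimate. Choose $w\sim\log T$ so that each search uses at most $T\min_j\alpha_j^2$ queries, and then commit to the resulting point. ∎

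**Corollary 4.6(2).** Run Algorithm 1 for each candidate value of $\alpha$ on a grid of mesh $\alpha_0^C$. Skip candidates for which its parameters are undefined, and stop each run after $\alpha_0^{-C}\exp(w+w^{9/10})$ queries.

On $[s_0,S]$, the derivatives of $a$ and $m_w$ with respect to $\alpha$ are bounded by a power of $N$. For the nearest candidate, the relevant values of $\hat Y$ therefore change by $O(1)$, which the margin $h/4$ absorbs. Its depths $s_0$ and $S$ change by at most one dyadic step, which affects no estimate. So Section A.6 applies to that run.

Evaluate each output $\alpha_0^{-C}$ times and keep the best, at an expected loss of at most $\alpha_0$. The total number of queries is still $e^{(1+o(1))w}$, so we may again take $w\sim\log T$. ∎
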